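# Scalable controllability analysis of structured networks with arbitrary multi-input multi-output node systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subject of this paper is strong structural controllability of networks whose node systems and interconnection law are described by zero/nonzero/arbitrary pattern matrices. Jia, Shali, van Waarde, Camlibel and Trentelman reduced this property to two rank tests in which every node has dimension at most 2. They assumed that each node has one input and one output, each attached to a single state. We remove both assumptions. In each of the two tests, a controllable node with $r$ inputs, $p$ outputs and arbitrary patterns can be replaced by a node of dimension at most $10r^5256^r(r+p)^4$, whatever its original dimension. For $r=1$, dimension 1 suffices. For $r\ge2$, some nodes need dimension at least $\max\{2^{r/4-1},\lfloor p/2\rfloor\}-r$ if the replacement is to be valid in every network. Hence, for $r\ge 2$, the logarithm of the optimal dimension has order $r+\log p$.

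## I. Introduction

We study networks of linear systems about which only structural information is available. Each entry of the node matrices and of the interconnection matrices is known to be zero, known to be nonzero, or unrestricted. The network is *strongly structurally controllable* if it is controllable for all numerical values consistent with this information. Our question is how many states are needed to represent the influence of one node on this property.

Structural controllability goes back to Lin [5], and its strong version to Mayeda and Yamada [6]. For networks of single integrators, the strong version has been characterized by zero forcing sets [7] and, for the patterns used here, by two rank conditions [2]. For higher order nodes, weak structural controllability is treated in [8], [9], and a modal variant of the strong notion in [10].

The closest work is that of Jia, Shali, van Waarde, Camlibel and Trentelman [1]. They consider $N$ single-input single-output nodes whose inputs and outputs are *dedicated*, that is, attached to exactly one state each. They sort these nodes into six classes. Their main result [1, Theorem 18] expresses controllability through two pattern matrices with at most $2N$ rows, and they leave the multi-input multi-output case open. Ni, Lou, Jiao and Jia [3] treat that case for dedicated inputs and outputs. They obtain an exact test of full size, but only necessary conditions of reduced size. They also note that two inputs and two outputs already give at least 21 classes, and regard the reduction method as infeasible in general.

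This paper makes the following contributions.

1. We give an exact controllability test for arbitrary node patterns, and determine when two controllable nodes can be exchanged in every network.
2. We show that, in each of the two rank tests, a controllable node with $r$ inputs and $p$ outputs can be replaced by one of dimension at most $10r^5256^r(r+p)^4$. A single-input node can be replaced by a scalar one. In particular, the bound $2N$ of [1] drops to $N$, under weaker assumptions.
3. We show that, for replacements valid in every network, exponential growth in $r$ is unavoidable. So is linear growth in $p$ when $r\ge2$.

Our proofs borrow several ideas. Forts and their relation to null vectors come from the zero forcing literature [11], [12], and a related replacement principle for undirected zero forcing appears in [13]. Lemma 19 adapts the branching argument for important separators [14], [15], in the spirit of flow-augmentation [16]. Lemma 20 is a version of the bounds of Langberg, Sprintson and Bruck [17] and Han [18] on mergings of paths. Bypassing vertices is the basic operation behind vertex cut sparsifiers [19], [20]. Those sparsifiers preserve minimum cut values and have polynomial size, which our lower bound rules out for the present problem.

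Section II collects facts on pattern matrices, and Section III states the problem. Section IV derives exact conditions for controllability. Section V contains the main results, and Section VI gives the graph theoretic reduction on which they rest. Section VII concludes. The longer proofs are in the Appendix.

## II. Preliminaries

A *pattern matrix* $\mathcal M$ has entries in $\{0,*,?\}$. A real or complex matrix *has pattern* $\mathcal M$ if it is zero wherever $\mathcal M$ is $0$ and nonzero wherever $\mathcal M$ is $*$. The real matrices with this pattern form the class $\mathcal P(\mathcal M)$. We say that $\mathcal M$ has *full row rank* if all members of $\mathcal P(\mathcal M)$ do.

Give the symbols $0,*,?$ the *weights* $0,1,2$. Symbols are added and multiplied by doing so with their weights and truncating the result at $2$. This yields the sums and products of pattern matrices of [4]. We write $\mathcal I=\operatorname{diag}(*,\dots,*)$ and $\bar{\mathcal A}=\mathcal A+\mathcal I$.

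The *weight of a column on a set $F$ of rows* is the sum of the weights of its entries in these rows. We call $F$ a *fort* if no column has weight exactly $1$ on $F$. The empty set counts as a fort, and unions of forts are forts. The next lemma is a reformulation of the color change criterion of [2].

**Lemma 1.** If a complex matrix $M$ has pattern $\mathcal M$ and $z^\top M=0$, then the support of $z$ is a fort. Conversely, the indicator vector of any fort is a left null vector of some $M\in\mathcal P(\mathcal M)$. Thus $\mathcal M$ has full row rank if and only if it has no nonempty fort.

*Proof.* A column of weight $1$ on the support of $z$ would contribute exactly one nonzero term to $z^\top M$. Conversely, a column that does not vanish on a fort has a $?$ or at least two $*$ entries there. Its entries on the fort can therefore be chosen to sum to zero. ∎

## III. Structured networks

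A *node system* $\Sigma=(\mathcal A,\mathcal B,\mathcal C)$ consists of pattern matrices of sizes $n\times n$, $n\times r$ and $p\times n$, with $n,r,p\ge1$. We call $n$ its *dimension* and put $\bar\Sigma=(\bar{\mathcal A},\mathcal B,\mathcal C)$. The node is *controllable* if every pair in $\mathcal P(\mathcal A)\times\mathcal P(\mathcal B)$ is controllable. It is *dedicated* if each column of $\mathcal B$ and each row of $\mathcal C$ has exactly one entry other than $0$, and this entry is $*$.

A *structured network* consists of nodes $\Sigma_k=(\mathcal A_k,\mathcal B_k,\mathcal C_k)$, $k=1,\dots,N$, with $r_k$ inputs and $p_k$ outputs, and of pattern matrices $\mathcal W,\mathcal H$. The stacked node inputs $v$ are related to the stacked node outputs $y$ and the external input $u$ by $v=Wy+Hu$. For a network, $\mathcal A,\mathcal B,\mathcal C$ denote the block diagonal matrices formed from the nodes. Its *realizations* are the systems
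$$\dot x=(A+BWC)x+BHu,\tag{1}$$
where the five matrices range independently over their pattern classes. The network is *controllable* if all realizations are.

**Problem 2.** For arbitrary node patterns, find a necessary and sufficient condition for controllability in which each node is replaced by auxiliary nodes whose dimension is bounded in terms of $r_k$ and $p_k$ alone. Determine how large such a bound must be.

For dedicated nodes, a network is controllable exactly when the structured system $(\mathcal A+\mathcal{BWC},\mathcal{BH})$ is [1], [3]. This fails in general.

**Example 3.** Let $N=1$, $\mathcal W=\mathcal H=*$ and
$$\mathcal A=\begin{bmatrix}0&0\\0&*\end{bmatrix},\qquad \mathcal B=\mathcal C^\top=\begin{bmatrix}*\\ *\end{bmatrix}.$$
Every $A$ has distinct eigenvalues, so every pair $(A,B)$ is controllable. Feedback preserves this, so the network is controllable. However, the two rows of $[\mathcal A+\mathcal{BWC}\ \ \mathcal{BH}]$ form a fort.

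## IV. Algebraic conditions for arbitrary node systems

We avoid products of patterns by keeping the inputs and outputs of the nodes as separate rows. Define
$$\mathcal N=\begin{bmatrix}\mathcal A&\mathcal B&0&0\\0&\mathcal I&\mathcal W&\mathcal H\\ \mathcal C&0&\mathcal I&0\end{bmatrix}.\tag{2}$$
Its three block rows are indexed by the states, the inputs and the outputs of the nodes. Call a network *regular* if $[A+BWC\ \ BH]$ has full row rank in every realization. The *barred network* is obtained by replacing each $\Sigma_k$ by $\bar\Sigma_k$.

**Theorem 4.** A network is regular if and only if $\mathcal N$ has full row rank. It is controllable if and only if both it and the barred network are regular.

*Proof.* For $\lambda\in\mathbb C$, the left null vectors of
$$\begin{bmatrix}A-\lambda I&B&0&0\\0&-I&W&H\\C&0&-I&0\end{bmatrix}\tag{3}$$
are the triples $(x,B^\top x,W^\top B^\top x)$ with $x^\top[A+BWC-\lambda I\ \ BH]=0$. Let $\mathcal N'$ be the matrix (2) of the barred network. Then (3) has pattern $\mathcal N$ if $\lambda=0$, and pattern $\mathcal N'$ otherwise. By Lemma 1, full row rank of the pattern implies full row rank of (3), also for complex $\lambda$.

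Conversely, multiplying columns by nonzero numbers brings every member of $\mathcal P(\mathcal N)$ into the form (3) with $\lambda=0$. It also brings every member of $\mathcal P(\mathcal N')$ into this form with $\lambda=1$. For this, scale column $i$ of the first block so that its diagonal entry equals $-1$ if $\mathcal A_{ii}=0$, and differs from $-1$ if $\mathcal A_{ii}=*$.

The case $\lambda=0$ proves the first claim. By the Hautus test, the network is controllable exactly when $\mathcal N$ and $\mathcal N'$ have full row rank, which proves the second. ∎

Call a node *admissible* if $[\mathcal A\ \ \mathcal B]$ has full row rank. All nodes of a regular network are admissible, since a left null vector of $[A_k\ B_k]$, padded with zeros, annihilates $[A+BWC\ \ BH]$. Taking $N=1$, $\mathcal W=0$ and $\mathcal H=\mathcal I$ recovers the result of [2] that $\Sigma$ is controllable if and only if $\Sigma$ and $\bar\Sigma$ are admissible. In particular, all nodes of a controllable network are controllable.

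**Definition 5.** The *ports* of a node $\Sigma$ are its inputs and outputs. They index the last two block rows of
$$\mathcal M(\Sigma)=\begin{bmatrix}\mathcal A&\mathcal B\\0&\mathcal I\\ \mathcal C&0\end{bmatrix}.$$
The *trace* of a fort of $\mathcal M(\Sigma)$ is the set of ports that it contains. The family of all traces is denoted by $\mathcal T(\Sigma)$.

**Corollary 6.** A network of admissible nodes fails to be regular if and only if
$$\mathcal J=\begin{bmatrix}\mathcal W&\mathcal H\\ \mathcal I&0\end{bmatrix}$$
has a nonempty fort whose restriction to the ports of $\Sigma_k$ lies in $\mathcal T(\Sigma_k)$ for every $k$.

*Proof.* A set of rows is a fort of $\mathcal N$ exactly when it restricts to a fort of $\mathcal J$ and of every $\mathcal M(\Sigma_k)$. By admissibility, a nonempty fort of $\mathcal M(\Sigma_k)$ has a nonempty trace. ∎

Our auxiliary nodes will belong to a class for which products of patterns can be used again. Call a node *simple* if $\mathcal B$ is as in a dedicated node and each row of $\mathcal C$ has at most one entry other than $0$.

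**Lemma 7.** A network of simple nodes is regular if and only if $[\mathcal A+\mathcal{BWC}\ \ \mathcal{BH}]$ has full row rank.

*Proof.* Every matrix $[A+BWC\ \ BH]$ has this pattern, which proves sufficiency. For necessity, we extend a nonempty fort $F$ of this pattern to a fort of $\mathcal N$.

Let $F_{\rm in}$ be the set of inputs attached to states in $F$. No column in the second or fourth block of $\mathcal N$ has weight $1$ on $F\cup F_{\rm in}$. Let $\omega_j$ be the weight of column $j$ of $\mathcal W$ on $F_{\rm in}$, let $a_\ell$ be the weight of column $\ell$ of $\mathcal A$ on $F$, and let $c_{j\ell}$ be the weight of $\mathcal C_{j\ell}$. Since $F$ is a fort,
$$a_\ell+\textstyle\sum_j\omega_jc_{j\ell}\ne1\quad\text{for all }\ell.$$

Start with $F_{\rm out}=\{j:\omega_j\ge1\}$. If $a_\ell+\sum_{j\in F_{\rm out}}c_{j\ell}=1$ for some $\ell$, the only nonzero term must be some $c_{j\ell}$ with $\omega_j\ge2$. Remove this $j$ from $F_{\rm out}$. Column $\ell$ of the first block then has weight $0$, and the other columns of that block are unaffected. Column $j$ of the third block still has weight at least $2$. After all such removals, $F\cup F_{\rm in}\cup F_{\rm out}$ is a fort of $\mathcal N$. ∎

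## V. Scalable algebraic conditions for arbitrary node systems

As in [1], we replace the nodes one at a time. We require a replacement to be valid in every network, so that it can be computed from the node alone.

**Definition 8.** Two nodes with the same numbers of inputs and outputs are *equivalent* if exchanging one for the other never changes whether a network is regular.

A node equivalent to an admissible node is admissible, as the network with $N=1$, $\mathcal W=0$, $\mathcal H=\mathcal I$ shows. The next theorem extends the classification of [1, Theorem 16].

**Theorem 9.** Let $\Sigma$ and $\Sigma'$ have the same numbers of inputs and outputs.

(a) If both are admissible, they are equivalent if and only if $\mathcal T(\Sigma)=\mathcal T(\Sigma')$.

(b) Let $\Sigma$ be controllable. Exchanging $\Sigma$ and $\Sigma'$ never changes whether a network is controllable if and only if $\Sigma$ is equivalent to $\Sigma'$ and $\bar\Sigma$ is equivalent to $\bar\Sigma'$.

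For given $r$ and $p$ there are thus finitely many classes. Finiteness gives no estimate for the size of their smallest members. The main result of the paper provides one. Put
$$b(1,p)=1,\qquad b(r,p)=10\,r^5\,256^r\,(r+p)^4\quad(r\ge2).$$

**Theorem 10.** Every admissible node with $r$ inputs, $p$ outputs and dimension $n$ is equivalent to a simple controllable node of dimension at most $b(r,p)$. For $r\ge2$ this node can be taken dedicated. It can be computed in time $2^{O(r)}(n+p)^{O(1)}$.

No bound polynomial in $r$ and $p$ is possible.

**Theorem 11.** For all $r\ge2$ and $p\ge1$ there is a dedicated controllable node with $r$ inputs and $p$ outputs such that every equivalent node, simple or not, has dimension at least
$$\max\{2^{r/4-1},\lfloor p/2\rfloor\}-r.$$

By Theorem 9(b), this lower bound also applies to any replacement that preserves controllability in every network.

Let $\nu(r,p)$ be the least integer such that every admissible node with $r$ inputs and $p$ outputs has an equivalent of dimension at most $\nu(r,p)$. The maximum in Theorem 11 exceeds $2r$ once $r+p$ is large. Therefore
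$$\nu(1,p)=1,\qquad \log\nu(r,p)=\Theta(r+\log p)\quad(r\ge2,\ r+p\to\infty).$$

Combining these results gives the extension of [1, Theorem 18].

**Theorem 12.** Consider a structured network with arbitrary node patterns. If some node is not controllable, the network is not controllable. Otherwise, let $(\hat{\mathcal A},\hat{\mathcal B},\hat{\mathcal C})$ and $(\tilde{\mathcal A},\tilde{\mathcal B},\tilde{\mathcal C})$ be the block diagonal matrices formed from the nodes that Theorem 10 assigns to the $\Sigma_k$ and to the $\bar\Sigma_k$, respectively. Then the network is controllable if and only if
$$[\hat{\mathcal A}+\hat{\mathcal B}\mathcal W\hat{\mathcal C}\ \ \ \hat{\mathcal B}\mathcal H]\qquad\text{and}\qquad[\tilde{\mathcal A}+\tilde{\mathcal B}\mathcal W\tilde{\mathcal C}\ \ \ \tilde{\mathcal B}\mathcal H]$$
have full row rank. Each matrix has at most $\sum_k b(r_k,p_k)$ rows, and exactly $N$ rows if every node has a single input.

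*Proof.* By Theorem 4, we have to decide regularity of the network and of the barred network. In each, replace the nodes one by one using Theorem 10, and apply Lemma 7. ∎

**Remark 13.** The classes (C1)–(C6) of [1] are represented, in this order, by the scalar nodes
$$(*,*,0),\quad(0,*,*),\quad(*,*,*),\quad(*,*,?),\quad(?,*,*),\quad(0,*,0).$$
The second state used in [1] becomes unnecessary because the output entry of an auxiliary node may be $0$ or $?$.

**Example 14.** For the node $\Sigma$ of Example 3, the only nonempty fort of $\mathcal M(\Sigma)$ consists of the first state and the input. Hence $\Sigma$ is equivalent to $(0,*,*)$. In $\mathcal M(\bar\Sigma)$, the second state and the input form a fort, and so do both states and the output. All four sets of ports are therefore traces, and $\bar\Sigma$ is equivalent to $(0,*,0)$. The reduced matrices are $[*\ \ *]$ and $[0\ \ *]$, which confirms that the network is controllable.

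## VI. Graph theoretic conditions

We now translate equivalence into a property of acyclic graphs. Graphs are finite and directed, and may have parallel edges. Disjoint paths are vertex-disjoint, and a single vertex counts as a path.

**Definition 15.** A *check graph* is an acyclic graph whose vertices are partitioned into *terminals* $Y$, *hidden vertices* $X$ and *checks* $Q$. No edge enters a terminal or leaves a check. For $U\subseteq Y\cup X$, the *boundary* $\partial U$ is the set of vertices outside $U$ that receive an edge from $U$. The set $U$ is a *fort* if

- every hidden vertex in $U$ receives an edge from $U$, and
- every vertex in $\partial U$ receives at least two edges from $U$.

The *trace* of a fort $U$ is $U\cap Y$.

**Lemma 16.** (a) For each admissible node $\Sigma$ of dimension $n$ with $r$ inputs, there is a check graph with $n$ hidden vertices and $r$ checks whose terminals are the ports and whose traces form $\mathcal T(\Sigma)$.

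(b) Let a check graph have $h$ hidden vertices, $r$ checks and $r+p$ terminals, labeled in any way as $r$ inputs and $p$ outputs. Then its traces form $\mathcal T(\Sigma)$ for a dedicated controllable node $\Sigma$ of dimension $h+r+p$.

The task is therefore to remove hidden vertices *without adding checks*. This constraint reflects that a state matrix must be square.

Call $U\subseteq Y\cup X$ *rooted* if each of its vertices can be reached from a terminal by a path inside $U$. By acyclicity, forts are rooted. Call $U$ *linked* if there are $|\partial U|$ disjoint paths from $\partial U$ to $Q$.

For $T\subseteq Y$, consider the following variant of the color change procedure.

1. Let $U_0$ be the set of vertices in $Y\cup X$ that can be reached from $T$.
2. Suppose that some $v\in\partial U_i$ receives exactly one edge $(u,v)$ from $U_i$. Then *remove* $u$: let $U_{i+1}$ be the largest rooted subset of $U_i\setminus\{u\}$.
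3. When no such $v$ exists, denote the current set by $U(T)$.

**Lemma 17.** Let there be $r$ checks. Every $U_i$ is rooted and linked. The set $U(T)$ is the largest fort whose trace is contained in $T$, and
$$|T\setminus U(T)|+|\partial U(T)|\le r.\tag{4}$$
In particular, $T$ is a trace if and only if the procedure removes no terminal.

**Theorem 18.** For every check graph with $t\ge1$ terminals and $r\ge1$ checks, there is a check graph with the same terminals, checks and traces that has at most $10r^5256^rt^4-t$ hidden vertices. It can be computed in time $2^{O(r)}$ times a polynomial in the size of the given graph.

The proof first finds at most $rt4^r$ paths that contain every edge the procedure can use, for any $T$. It then writes all the forts $U(T)$ as unions of members of one small family of sets. Only the vertices at which these paths and sets interact have to be kept.

## VII. Conclusion and discussion

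We have extended the scalable test of [1] to node systems with any numbers of inputs and outputs and arbitrary patterns. Single-input nodes reduce to one state. With two or more inputs, the optimal worst-case dimension is exponential in the number of inputs and polynomial in the number of outputs.

Our bounds match only on a logarithmic scale. The base of the exponential lies between $2^{1/4}$ and $256$, and the degree in $p$ lies between $1$ and $4$. For one network with multi-input nodes, the direct test of Theorem 4 will usually be cheaper than the reduction. The purpose of the reduction is to give a description of a node that has bounded size and is valid in all networks.

As in [1], the two rank tests use different auxiliary nodes. By Theorem 9(b), a single auxiliary node that serves both exists with dimension bounded in terms of $r$ and $p$. We have no explicit upper bound for that dimension, and leave this as a question for further work.

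## Appendix

### A. Proof of Theorem 9

Sufficiency follows from Corollary 6 in (a) and from Theorem 4 in (b).

For necessity, fix a set $T$ of ports of $\Sigma$. Connect $\Sigma$ to a scalar node $\Gamma$ with one input $i_0$ and one output, as follows. The matrix $\mathcal W$ has $*$ in position $(i_0,j)$ for each output $j\in T$. The matrix $\mathcal H$ has one column for each input $i$ of $\Sigma$, with $*$ in row $i$, and with $*$ in row $i_0$ if $i\in T$. All other entries are $0$. Then the only nonempty fort of $\mathcal J$ is $T\cup\{i_0\}$.

The set $\{i_0\}$ is a trace of $(0,*,*)$ and of $(?,*,*)$, but not of $(*,*,*)$. By Corollary 6, the network with $\Gamma=(0,*,*)$ is regular exactly when $T\notin\mathcal T(\Sigma)$. This proves (a).

In (b), the network with $N=1$, $\mathcal W=0$, $\mathcal H=\mathcal I$ shows that $\Sigma'$ is controllable. For $\Gamma=(0,*,*)$ the barred network is regular, so the network is controllable exactly when $T\notin\mathcal T(\Sigma)$. For $\Gamma=(*,*,*)$ the network itself is regular, so it is controllable exactly when $T\notin\mathcal T(\bar\Sigma)$. The same holds for $\Sigma'$, and (a) completes the proof. ∎

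### B. Proofs of Lemmas 16 and 17

*Proof of Lemma 16.* (a) By admissibility, no nonempty set of states is a fort of $\mathcal M(\Sigma)$. We can therefore successively choose states $x_1,\dots,x_n$ and columns $g_1,\dots,g_n$ so that $g_i$ has $*$ in row $x_i$ and $0$ in rows $x_{i+1},\dots,x_n$. These columns are distinct. Take the states as hidden vertices and the remaining $r$ columns as checks.

For each row $u\ne x_i$, draw as many edges from $u$ to $x_i$ as the weight of entry $(u,g_i)$. For each row $u$ and check $q$, draw as many edges from $u$ to $q$ as the weight of entry $(u,q)$. The graph is acyclic. The weight of $g_i$ on a set $F$ is the number of edges from $F$ to $x_i$, plus one if $x_i\in F$. The weight of $q$ on $F$ is the number of edges from $F$ to $q$. Hence the two notions of fort coincide.

(b) Take one state for each input, output and hidden vertex, in this order, with the hidden vertices sorted topologically. Put
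$$\mathcal B=\begin{bmatrix}\mathcal I\\0\end{bmatrix},\qquad\mathcal C=[\mathcal I\ \ 0].$$
For $j\le p$, let column $j$ of $\mathcal A$ have $*$ in row $r+j$ and $0$ elsewhere. The next $h$ columns belong to the hidden vertices, in the same order, and the last $r$ to the checks. In the column of $v$, row $u\ne v$ contains $0$, $*$ or $?$ according as there are zero, one or more edges from $u$ to $v$. If $v$ is hidden, row $v$ contains $*$.

A fort of $\mathcal M(\Sigma)$ contains a port exactly when it contains the corresponding state. The remaining columns express Definition 15, so the traces agree.

The matrix formed by $\mathcal B$ and the first $p+h$ columns of $\mathcal A$ is upper triangular with $*$ on its diagonal. Passing to $\bar{\mathcal A}$ changes only entries strictly above this diagonal. Hence $\Sigma$ and $\bar\Sigma$ are admissible, so $\Sigma$ is controllable. ∎

*Proof of Lemma 17.* The sets $U_i$ are rooted by construction, and $U_0$ is linked since $\partial U_0\subseteq Q$. A vertex of $U_i\setminus\{u\}$ that receives an edge from $U_{i+1}$ belongs to $U_{i+1}$. Therefore
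$$\partial U_{i+1}\subseteq(\partial U_i\setminus\{v\})\cup\{u\}.\tag{5}$$

Take $|\partial U_i|$ disjoint paths from $\partial U_i$ to $Q$. None enters $U_i$, because it would have to leave again through another boundary vertex. We may thus prepend $u$ to the path starting at $v$, and (5) shows that $U_{i+1}$ is linked.

A terminal disappears only in a step in which it is $u$. In that step the boundary shrinks, since terminals are never boundary vertices. This proves (4).

The final set is a fort. Let $F$ be any fort with trace in $T$, so that $F\subseteq U_0$. If $F\subseteq U_i$, then $u\notin F$, as otherwise $v$ would receive exactly one edge from $F$. Since $F$ is rooted, $F\subseteq U_{i+1}$. ∎

### C. Proof of Theorem 18

Fix a check graph $D$ and put $\mu=4^rt$. We need three auxiliary results.

A *pair* $d=(S,J)$ consists of disjoint vertex sets with $Q\subseteq J$. A set $R$ is *feasible* for $d$ if $S\subseteq R$ and $R\cap J=\emptyset$. Let $k_d$ be the minimum of $|\partial R|$ over feasible sets, and let $\mathcal L_d$ be the family of minimizers. The function $|\partial R|=|R\cup\partial R|-|R|$ is submodular:
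$$|\partial(R\cup R')|+|\partial(R\cap R')|\le|\partial R|+|\partial R'|.\tag{6}$$
Hence $\mathcal L_d$ is closed under unions and intersections.

**Lemma 19.** For each terminal $y$ there is a list of at most $4^r$ pairs $d=(S,J)$, with $y\in S$ and $k_d\le r$, that has the following property. If $U\ni y$ is linked and all its vertices can be reached from $y$ inside $U$, then $U\in\mathcal L_d$ for a listed pair $d$.

*Proof.* Start from $(\{y\},Q)$. Discard the current pair $d$ if $k_d>r$. Otherwise let $R$ be the largest member of $\mathcal L_d$. If $\partial R\subseteq J$, list $d$ and stop. If not, choose $v\in\partial R\setminus J$ and branch by adding $v$ either to $J$ or to $S$.

Adding $v$ to $J$ changes neither $k_d$ nor $R$. Adding $v$ to $S$ increases $k_d$, since no old minimizer contains $v$. In this second case, let $R'$ be the new largest minimizer. The set $R\cap R'$ is feasible for the old pair, so (6) gives $|\partial(R\cup R')|\le|\partial R'|$. Thus $R\subseteq R'$.

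It follows that all vertices added to $J$ remain in the boundary of the current largest minimizer. A branch leading to a listed pair therefore has at most $r$ additions to $J$, and at most $r$ additions to $S$. So at most $2^{2r}$ pairs are listed.

Given $U$, follow the branch that adds $v$ to $S$ exactly when $v\in U$. Then $U$ stays feasible, so $k_d\le|\partial U|\le r$ and the branch ends in a listed pair. For this pair $\partial R\cap U=\emptyset$, and reachability from $y$ gives $U\subseteq R$. Every path from $\partial U$ to $Q$ then meets $\partial R$. Since $U$ is linked, $|\partial U|\le k_d$, that is, $U\in\mathcal L_d$. ∎

From now on, $d$ ranges over the at most $\mu$ listed pairs. A system of *rails* for $d=(S,J)$ consists of $k_d$ paths from $S$ to $J$ that become disjoint when their first vertices are deleted. Such a system exists by Menger's theorem.

Once rails have been chosen for all $d$, we call their union the *skeleton*. A *landmark* is a vertex that is the second vertex of a rail or receives at least two skeleton edges. The argument for the next lemma follows [17], [18].

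**Lemma 20.** The rails can be chosen so that at most $2\mu^2r^3$ skeleton edges enter landmarks.

*Proof.* Start with any rails. Let $\alpha_d$ and $\beta_d$ be the sets of second and last vertices of the rails of $d$. A *$d$-linkage* is a set of $k_d$ disjoint paths from $\alpha_d$ to $\beta_d$. Let $G$ be an edge-minimal spanning subgraph of $D$ that contains a $d$-linkage $P_d$ for every $d$. The new rails are obtained by prepending the original first edges to the paths of $P_d$. By minimality, each edge of $G$ lies in all $d$-linkages in $G$ for some $d$. Fix one such $d$ as its *owner*.

Form a bipartite graph with two copies $v^+,v^-$ of each vertex. It has an edge $u^+v^-$ for each edge $(u,v)$ of $G$, and an *idle* edge $v^+v^-$ for each $v$. Since $G$ is acyclic, its $d$-linkages correspond to the matchings that cover exactly the $v^+$ with $v\notin\beta_d$ and the $v^-$ with $v\notin\alpha_d$. The idle edges of such a matching mark the vertices not on the linkage. Let $M_d$ be the matching of $P_d$. No $M_d$-alternating cycle contains an edge owned by $d$, since switching along it would give a $d$-linkage without that edge.

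Fix $d\ne d'$. Call $v$ a *junction* if it receives an edge $e$ owned by $d$ and an edge $e'$ owned by $d'$. Then $v^-$ lies in a component of the symmetric difference $M_d\triangle M_{d'}$. This component is not a cycle, so it is a path. At most $4r$ vertices are covered by just one of the two matchings, so there are at most $2r$ such paths.

Suppose that distinct junctions $v,w$ share their path of $P_d$, their path of $P_{d'}$ and their component. By acyclicity, we may assume that $v$ precedes $w$ on both paths. The part of the component from $v^-$ to $w^-$ starts with $e$ or $e'$. By symmetry, let it start with $e$.

Orient the edges of $M_d$ from $-$ to $+$ and all other edges from $+$ to $-$. This part of the component becomes a directed path from $v^-$ to $w^-$. Following $P_d$ backwards from $w$ to $v$, alternately along edges of $M_d$ and idle edges, gives a directed path from $w^-$ to $v^-$. Hence $e$ lies on a directed cycle. This cycle is $M_d$-alternating, a contradiction.

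There are thus at most $2r^3$ junctions for each $\{d,d'\}$. A vertex of in-degree $\delta\ge2$ in $G$ receives edges with $\delta$ different owners, so it is a junction for $\binom\delta2\ge\delta/2$ choices of $\{d,d'\}$. Hence at most $2\mu(\mu-1)r^3$ edges of $G$ enter such vertices. Any other skeleton edge entering a landmark is the first edge of a rail, or the only edge of $G$ entering the second vertex of a rail. There are at most $2\mu r$ of these. ∎

Fix these rails. We record two properties.

**(P1)** *Let $R\in\mathcal L_d$. Each rail of $d$ contains exactly one vertex of $\partial R$, and these vertices make up $\partial R$. The vertices of a rail that lie in $R$ are exactly those before its boundary vertex.*

Indeed, each of the $k_d$ rails must leave $R$, it meets $\partial R$ whenever it does so, and $|\partial R|=k_d$.

For a rooted linked set $U$ and a terminal $y\in U$, let $U^y$ be the set of vertices that can be reached from $y$ inside $U$. The sets $U^y$ cover $U$. Since $\partial U^y\subseteq\partial U$, they are linked, and Lemma 19 applies to them. Together with (P1), this gives the second property.

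**(P2)** *If $U$ is rooted and linked, every vertex of $\partial U$ receives a skeleton edge from $U$.*

If a vertex $s$ lies in some member of $\mathcal L_d$, let $R_d(s)$ be the smallest such member. For $d=(S,J)$ and $R=R_d(s)$, the following hold.

- **(M1)** Every vertex of $R\setminus(S\cup\{s\})$ receives an edge from $R$.
- **(M2)** If a vertex of $\partial R$ receives exactly one edge from $R$, the tail of this edge is in $S\cup\{s\}$.

Otherwise, deleting the vertex in (M1), or the tail in (M2), would give a smaller feasible set that contains $s$ and has no larger boundary.

Call $R\in\mathcal L_d$ *stable* if every vertex of $R\setminus S$ receives an edge from $R$, and every vertex of $\partial R$ receives an edge from $S$ or at least two edges from $R$. By (M1) and (M2), $R_d(s)$ is stable for $s\in S$. Unions of stable members are stable, so there is a largest stable member $R_d^\circ$.

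Let $\mathcal R$ consist of all sets $R_d^\circ$, and of all sets $R_d(s)$ for which $s$ is the tail of a skeleton edge entering a landmark. By Lemma 20,
$$|\mathcal R|\le\mu(2\mu^2r^3+1)\le3\mu^3r^3.\tag{7}$$

**Lemma 21.** For every $T\subseteq Y$, the fort $U=U(T)$ is a union of members of $\mathcal R$.

*Proof.* We first show that
$$d=(S,J),\quad S\subseteq U\quad\Longrightarrow\quad R_d^\circ\subseteq U.\tag{8}$$
Every vertex of $R_d^\circ\setminus U$ receives an edge from $R_d^\circ$, and so is not a terminal. A boundary vertex of $U\cup R_d^\circ$ either lies in $\partial U$, or receives no edge from $S$ and hence at least two from $R_d^\circ$. Thus $U\cup R_d^\circ$ is a fort with the same trace as $U$, and maximality of $U$ gives (8).

Let $w\in\partial U$ not be a landmark. By (P2), it receives exactly one skeleton edge. Follow skeleton edges backwards from $w$ until the first landmark is reached. Let $\sigma_w$ be the set of vertices visited, including this landmark and excluding $w$. Second vertices of rails are landmarks, so every rail that enters $w$ passes through all of $\sigma_w$ after its own first vertex. Since $U$ is a fort, $w$ also receives a non-skeleton edge from $U$.

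Fix $x_0\in U$. We must find $R\in\mathcal R$ with $x_0\in R\subseteq U$. Construct a sequence in $U$ by the following rules.

- If $x_i$ is a terminal, stop.
- If $x_i\in\sigma_w$ for some non-landmark $w\in\partial U$, let $x_{i+1}\in U$ be the tail of a non-skeleton edge entering $w$. Call this step a *jump through $w$*.
- Otherwise, let $x_{i+1}$ be any in-neighbor of $x_i$ in $U$.

We claim that $x_{i+1}\in U^y$ implies $x_i\in U^y$. This is clear if the step is not a jump. For a jump through $w$, we have $w\in\partial U^y$, and (P1) gives $\sigma_w\subseteq U^y$.

Consequently, one set $U^y$ contains the whole sequence. If the sequence is finite, take its last term as $y$. Otherwise, take $y$ such that $x_i\in U^y$ for infinitely many $i$. Let $d=(S,J)$ be a pair listed for $y$ with $U^y\in\mathcal L_d$. For every $s\in U^y$, the set $R_d(s)$ exists and is contained in $U^y$.

*Case 1: $x_i\notin R_d(x_{i+1})$ for some $i$.* Take the least such $i$, so that $x_0\in R_d(x_i)$. This step is not a jump, because a jump through $w$ gives $w\in\partial R_d(x_{i+1})$ and then $\sigma_w\subseteq R_d(x_{i+1})$ by (P1). Hence $x_i\in\partial R_d(x_{i+1})$, so $x_i$ lies on a rail of $d$.

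Let $w$ be the vertex of $\partial U^y$ on this rail. It comes after $x_i$. As the step is not a jump, either $w$ is a landmark or $x_i\notin\sigma_w$. In both cases the rail has a landmark strictly after $x_i$ and not after $w$. Let $s$ be its predecessor on the rail. By (P1), $s\in U^y$ and $x_i\in R_d(s)$. Thus $x_0\in R_d(s)\subseteq U$, and $R_d(s)\in\mathcal R$.

*Case 2: $x_i\in R_d(x_{i+1})$ for all steps $i$.* By (8), it suffices to find a stable member of $\mathcal L_d$ that contains $x_0$. If the sequence is finite, $R_d(y)$ is one.

If the sequence is infinite, acyclicity forces infinitely many jumps, hence infinitely many through the same vertex $w$. This vertex lies in $\partial U^y$. Let $s$ be its predecessor on its rail of $d$, and put $R=R_d(s)$. Then $\sigma_w\subseteq R$. So $x_i\in R$ for infinitely many $i$, and therefore for all $i$. In particular, $w$ receives both a skeleton edge and a non-skeleton edge from $R$.

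The vertex $s$ receives a rail edge from $R$. With (M1), this gives the first condition for stability. Suppose that the second fails at $z\in\partial R$. By (M2), the only edge from $R$ to $z$ has tail $s$, and $s\notin S$. By (P1), this edge lies on a rail of $d$. A vertex outside $S$ lies on at most one rail of $d$, so $z=w$. But $w$ receives two edges from $R$, a contradiction. Hence $R$ is stable. ∎

*Proof of Theorem 18.* Let $V'$ consist of the terminals, the checks and the vertices of the skeleton. A *link* is a path of positive length in $D$ whose ends are in $V'$ and whose inner vertices are not. Mark the following vertices:

- all checks and landmarks;
- all vertices of $\partial R$, for $R\in\mathcal R$;
- for each $R\in\mathcal R$ and each rail of any pair, the first vertex of every maximal subpath of that rail inside $R$.

A rail has at most $r+1$ maximal subpaths inside $R$, since $|\partial R|\le r$. By Lemma 20 and (7), the number of marked hidden vertices is at most
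$$2\mu^2r^3+3\mu^3r^3\bigl(r+\mu r(r+1)\bigr)\le2\mu^2r^3+9\mu^4r^5\le10\mu^4r^5-t.\tag{9}$$

Define a check graph $D'$ on $V'$. It has all skeleton edges, and one edge for every other link that ends in a marked vertex. We show that $D$ and $D'$ have the same traces. Below, $\partial$, $U_i$ and $U(T)$ refer to $D$. By (P2), $\partial U_i\subseteq V'$, so
$$\text{a link starting in }U_i\text{ has all its inner vertices in }U_i.\tag{10}$$

*Every trace $T$ of $D$ is a trace of $D'$.* Put $U=U(T)$ and $F=U\cap V'$. We show that $F$ is a fort of $D'$. Since $U$ is rooted, each edge from $U$ to a vertex of $V'$ extends backwards to a link starting in $F$. Different edges give different links.

A marked hidden vertex of $F$ therefore receives an edge from $F$ in $D'$. An unmarked hidden vertex of $F$ lies on a rail and, by Lemma 21, in some $R\in\mathcal R$ with $R\subseteq U$. Being unmarked, it has a predecessor on that rail in $R$, hence in $F$.

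Now let $v\in V'\setminus F$ receive an edge from $F$ in $D'$. By (10), $v\in\partial U$. By Lemma 21, $v\in\partial R$ for some $R\in\mathcal R$, so $v$ is marked. Two edges from $U$ to $v$ in $D$ thus give two edges from $F$ to $v$ in $D'$.

*Every trace $T$ of $D'$ is a trace of $D$.* Let $F$ be a fort of $D'$ with trace $T$, and run the procedure for $T$ in $D$. Since $F$ is rooted in $D'$, we have $F\subseteq U_0$. Suppose that $F\subseteq U_i$ and that the next step uses the edge $(u,v)$. By (P2), this is a skeleton edge, so $u,v\in V'$.

By (10), every link from $F$ to $v$ ends with $(u,v)$, and hence equals this edge. As $v\notin F$ and $F$ is a fort, $u\notin F$. By (10) again, paths of $D'$ inside $F$ lift to paths of $D$ inside $U_i\setminus\{u\}$. Thus $F\subseteq U_{i+1}$. It follows that $T\subseteq U(T)$, so $T$ is a trace of $D$.

*Eliminating the unmarked vertices.* An unmarked hidden vertex $x$ has in-degree at most one in $D'$. If its in-degree is zero, it lies in no fort and can be deleted. If its only incoming edge is $(u,x)$, then a fort contains $x$ exactly when it contains $u$. We can then delete $x$ and let its outgoing edges start at $u$. Neither operation changes the traces or increases an in-degree. After all unmarked hidden vertices have been eliminated, (9) gives the required bound.

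*Running time.* The listed pairs, the rails and the sets $R_d(s)$ are found by a number of maximum flow computations that is polynomial in $\mu$ and the size of $D$. To find $R_d^\circ$, start with the largest member of $\mathcal L_d$. Repeatedly delete a vertex outside $S$ that receives no edge from the current set, or that is the tail of the only edge from the current set to a boundary vertex. Each deletion leaves a member of $\mathcal L_d$ that contains all stable members, and the final set is stable. Finally, parallel edges matter only up to multiplicity two, so links can be counted by dynamic programming in a topological order. ∎

### D. Proof of Theorem 10

For $r\ge2$, apply Lemma 16(a), Theorem 18 with $t=r+p$, and Lemma 16(b). The result is a dedicated controllable node of dimension at most $b(r,p)$ with the same traces. It is equivalent to the given node by Theorem 9(a).

For $r=1$, the graph of Lemma 16(a) has a single check $q$. We claim that $T$ is a trace if and only if the number of paths from $T$ to $q$ differs from one.

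Suppose that there is exactly one such path, and that $F$ is a fort with trace $T$. Since $F$ is rooted, any edge from $F$ to a vertex of the path belongs to the path. Hence, if a vertex of the path is outside $F$, so is its predecessor. Starting from $q$, we find that the first vertex is outside $F$, a contradiction.

Conversely, if $T$ is not a trace, the procedure removes a terminal. Consider its steps up to and including the first such removal. By (5), the boundary at each of these steps is a single vertex: first $q$, and then the vertex removed last. The edge used is thus the only edge leaving $U_i\supseteq T$, so it lies on every path from $T$ to $q$. These edges themselves form such a path, which is therefore unique. This proves the claim.

Assign to each port the symbol $0$, $*$ or $?$ according as it has zero, one or more paths to $q$. These symbols can be computed in polynomial time. Let $\hat{\mathcal A}$ be the symbol of the input, let $\hat{\mathcal B}=*$, and let $\hat{\mathcal C}$ be the column of the symbols of the outputs. This scalar node is simple and controllable. Its traces are the sets of ports whose symbols have total weight different from one. By the claim and Theorem 9(a), it is equivalent to the given node. ∎

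### E. Proof of Theorem 11

We prove the two bounds separately. In both constructions we add isolated vertices, if needed, to obtain $r$ checks and $r+p$ terminals. Lemma 16(b) then turns the graph into a dedicated controllable node. Every equivalent node is admissible and, by Theorem 9(a), has the same traces.

*The bound $2^{r/4-1}-r$.* We may assume $r\ge3$. Put $k=\lfloor(r-1)/2\rfloor$. For $\Phi\subseteq\{0,1\}^k$, define a check graph as follows.

- There is a vertex $z_\sigma$ for every binary word $\sigma$ of length at most $k$. The root $z_\emptyset$ is a terminal and the other $z_\sigma$ are hidden. For $|\sigma|<k$, two parallel edges lead from $z_\sigma$ to each of $z_{\sigma0}$ and $z_{\sigma1}$.
- For $1\le i\le k$ and $\epsilon\in\{0,1\}$, a check $q_{i,\epsilon}$ receives one edge from a terminal $s_{i,\epsilon}$, and one edge from each $z_\sigma$ for which $\sigma$ has length $i$ and last letter $\epsilon$.
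- A check $q$ receives one edge from a terminal $y$, and one edge from each $z_\sigma$ with $\sigma\in\Phi$.

This uses $2k+1\le r$ checks and $2k+2\le r+1$ terminals. Label these terminals, independently of $\Phi$, using only the inputs and the first output. For $\omega\in\{0,1\}^k$, put
$$T_\omega=\{z_\emptyset,y,s_{1,\omega_1},\dots,s_{k,\omega_k}\}.$$

If $\omega\in\Phi$, then $T_\omega$ together with the vertices $z_\sigma$ for all prefixes $\sigma$ of $\omega$ is a fort.

Conversely, let $F$ be a fort with trace $T_\omega$. We show by induction on $i$ that, among the $z_\sigma$ with $|\sigma|=i$, only $z_{\omega_1\dots\omega_i}$ can lie in $F$. By the induction hypothesis, only this vertex and its sibling can lie in $F$. If the sibling did, $q_{i,1-\omega_i}$ would receive exactly one edge from $F$. Since $q$ needs a second edge from $F$ besides the one from $y$, it follows that $\omega\in\Phi$.

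Thus the $2^{2^k}$ choices of $\Phi$ are distinguished by the traces contained in the inputs and the first output. For any node, these traces depend only on $\mathcal A$, $\mathcal B$ and the first row of $\mathcal C$. If all our nodes have equivalents of dimension at most $n$, then
$$2^{2^k}\le\sum_{j=1}^n3^{j(j+r+1)}\le2\cdot3^{n(n+r+1)}\le4^{(n+r)^2}.$$
Hence $n+r\ge2^{(k-1)/2}\ge2^{r/4-1}$.

*The bound $\lfloor p/2\rfloor-r$.* Put $\ell=\lfloor p/2\rfloor+1$, and define a check graph as follows.

- The hidden vertices are $z_1,\dots,z_{2\ell+1}$, with edges $(z_j,z_{j+1})$ and $(z_j,z_{j+2})$ whenever both ends exist.
- Each of $z_{2\ell}$ and $z_{2\ell+1}$ sends one edge to a check of its own.
- For $1\le i\le\ell$, a terminal $a_i$ sends two edges to $z_{2i-1}$, and a terminal $c_i$ sends one edge to $z_{2i}$.
- Each member of a set $E$ of $r-2$ further terminals sends one edge to a check of its own.

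No trace meets $E$, and each $\{a_i\}$ is a fort. For $k<i$, the set $\{a_k,c_i,z_{2k-1},\dots,z_{2i-2}\}$ is a fort, so $\{a_k,c_i\}$ is a trace.

On the other hand, $\{a_i,c_i\}$ is not a trace. A fort with this trace must contain a hidden vertex, as otherwise $z_{2i}$ receives exactly one edge from it. Let $z_j$ be the last one. Rootedness gives $j\ge2i-1$, and the checks give $j\le2\ell-1$. Then $z_{j+2}$ receives exactly one edge from the fort, which is impossible.

Now take an equivalent node of dimension $n$, and work in its check graph from Lemma 16(a). The fort $F_i=U(\{a_i,c_i\}\cup E)$ has trace $\{a_i\}$, so (4) gives $|\partial F_i|\le1$. We claim that the sets $\partial F_i$ are distinct.

Suppose that $\partial F_k=\partial F_i$ with $k<i$. Let $F\supseteq F_k$ be a fort with trace $\{a_k,c_i\}$. Let $Z$ be the set of vertices that can be reached from $F\setminus F_k$ inside $F$. We check that $F_i\cup Z$ is a fort.

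A hidden vertex of $Z$ that receives no edge from $Z$ lies outside $F_k$ and receives an edge from $F_k$. It thus lies in $\partial F_k=\partial F_i$ and receives an edge from $F_i$.

Next, let $v\in\partial(F_i\cup Z)$. If $v\in\partial F_i$, it receives two edges from $F_i$. Otherwise it receives an edge from $Z$, so $v\notin F$. Since $v\notin\partial F_k$, all its edges from $F$, of which there are at least two, come from $F\setminus F_k\subseteq Z$.

Hence $F_i\cup Z$ is a fort with trace $\{a_i,c_i\}$, a contradiction. The $\ell$ sets $\partial F_i$ are therefore distinct, and each is empty or consists of one of the $n+r$ non-terminal vertices. So $\ell\le n+r+1$, that is, $n\ge\lfloor p/2\rfloor-r$. ∎
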